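# The approximation exponent of fine convex relaxations of parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parabolic control problems with nonconvex, spatially nonlocal costs can be relaxed by time-dependent probability measures on Young measures. Ordinary controls are dense in this fine relaxation, but density does not tell how many spatial profiles a given accuracy requires. We consider semilinear systems in $d$ space dimensions with a symmetric elliptic operator, an $H_0^1$ initial state, a bounded right-hand side, and data Lipschitz in time and state. Suppose that the nonlocal part of the running cost is a $C^2$ function of $k$ integrals of bounded integrands. We show that the worst-case error attainable with $N$ profiles is then
$$N^{-\frac12-\frac1{2+\min(k,d)}},$$
up to constants if $k\ge d$, and up to a power of $\ln N$ if $k<d$. The upper bound is attained by controls which are constant on $N$ time intervals. The lower bound holds for all mixes of $N$ freely chosen profiles with arbitrary time-dependent weights. It uses the heat equation with an $L^1$ tracking term and a variance penalty.

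## 1. Introduction

A relaxed control describes a limit of increasingly fast oscillations. To compute or to implement it, one has to replace it by finitely many ordinary controls, and it matters how many are needed.

For a parabolic system on $\Omega\subset\mathbb R^d$, the value of a control at one time instant is a *profile*, i.e. an element of
$$S=\{u:\Omega\to B\ \text{measurable}\},\qquad B\subset\mathbb R^m\ \text{compact}.$$
Roubíček [12] compactifies $S$ by the set $\mathcal Y$ of Young measures on $\Omega$. His relaxed controls are measurable families $\nu=\{\nu_t\}$ of probability measures on $\mathcal Y$. This relaxation is convex and metrizable. Unlike the conventional Young measures on the space-time cylinder, it extends continuously those costs which depend nonlinearly on spatial integrals of the control, cf. [12, Sect. 5].

Every such $\nu$ is attainable by ordinary controls [12, Props. 2 and 3]. For numerical purposes, [12, Remarks 1 and 3] proposes Tikhomirov's mixes of controls (cf. [2]), possibly with time-dependent coefficients, and leaves their analysis open. By a *mix of $N$ profiles* we mean
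$$\nu_t=\sum_{l=1}^N\lambda_l(t)\,\delta_{u_l},\qquad u_l\in S,\quad \lambda_l\ge0\ \text{measurable},\quad \sum_l\lambda_l=1. \tag{1}$$
A special case is an *$N$-step control*, i.e. an ordinary control which is constant in time on each of $N$ intervals of arbitrary lengths.

If the controller switches among finitely many modes, sum-up rounding is of first order in the time step. This was shown by Sager, Bock and Diehl [14] for ordinary differential equations, and by Hante and Sager [6] for semilinear evolution equations under regularity assumptions. Their constants grow with the number of modes, while $\nu_t$ may be spread over a continuum of profiles. For nonconvex one-sided Lipschitz inclusions in Hilbert spaces, Donchev [4] obtained the order $1/2$ for Euler schemes. This is also the order of independent sampling. We know of no earlier sharp estimate for the relaxation from [12].

The aim of this paper is to show that, for the Lipschitz data specified in (10) and (11) below, the answer is governed by the exponents
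$$\alpha_k=\frac12+\frac1{k+2},\qquad\text{i.e.}\quad \alpha_0=1,\quad\alpha_1=\tfrac56,\quad\alpha_2=\tfrac34,\quad\alpha_3=\tfrac7{10},\ \dots$$
Parabolic smoothing gives the error $N^{-\alpha_d}$, whatever the form of the nonlocal cost. If only $k$ integrals enter the cost nonlinearly, through a $C^2$ function, oscillations in space give $N^{-\alpha_k}\ln^6N$. Examples show that the larger of these two exponents cannot be improved in the worst case. Thus the number of integrals acts like a second space dimension, and one integral already destroys first-order convergence.

The proofs borrow from discrepancy theory, namely Beck's partial colouring [3] and repeated halving along a matching of close points, cf. [10]. Section 2 contains two static lemmas, and Section 3 treats measures parameterized by time. The upper bounds for parabolic systems are derived in Section 4, and the lower bounds in Section 5.

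## 2. Young measures and two balancing lemmas

Let $\Omega\subset\mathbb R^d$ be a bounded domain, scaled so that $|\Omega|=1$. The norm of $L^2(\Omega)$, scalar or vector valued, is denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$.

The set $\mathcal Y$ consists of the weakly* measurable families $\sigma=\{\sigma_x\}_{x\in\Omega}$ of probability measures on $B$. For $h\in L^1(\Omega;C(B))$ we write
$$[h\bullet\sigma](x)=\int_Bh(x,z)\,\sigma_x(dz),\qquad\langle\sigma,h\rangle=\int_\Omega h\bullet\sigma\,dx .$$
With the weak* topology, $\mathcal Y$ is a convex metrizable compact set in which $S$ is densely embedded, cf. [13]. For bounded $h$, the map $\sigma\mapsto h\bullet\sigma$ is weakly continuous into $L^2(\Omega)$. It will be essential that $\mathcal Y$ is closed even under convex combinations whose coefficients depend measurably on $x$.

The first lemma is a tool for which no novelty is claimed. A closely related compression result is due to Neumayer, Schäfer and Ullrich [11, Lemma 4.1]. Counting the support by a second variation is the method of Friedland [5, Sect. 2].

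**Lemma 1.** *Let $M\ge q\ge1$ be integers, let $D>0$, and let $\Xi_1,\dots,\Xi_M$ be elements of a Hilbert space with $\frac1M\sum_l\|\Xi_l\|^2\le D$. Let at most $q$ linear functionals on $\mathbb R^M$ be given, among them the sum of the entries. Then there is $w\in[0,1]^M$ with at most $3q$ nonzero entries, on which these functionals have the same values as on $w^0=(\frac1M,\dots,\frac1M)$, and such that*
$$\Big\|\sum_l(w_l-w_l^0)\,\Xi_l\Big\|^2\le\frac{4D}q .$$

*Proof.* Put $d_l=\|\Xi_l\|^2+D$. Among all $w\in[0,1/q]^M$ with the prescribed values of the functionals, minimize
$$\Big\|\sum_l(w_l-w^0_l)\Xi_l\Big\|^2+2\sum_ld_l\,w_l\Big(\frac1q-w_l\Big).$$
Comparison with $w^0$ gives the asserted estimate.

Let the minimizer have $s$ entries in $(0,1/q)$. On these coordinates, the quadratic form $v\mapsto\|\sum_lv_l\Xi_l/\sqrt{d_l}\|^2$ has trace at most $s$. By second-order optimality, it is at least $2|v|^2$ on a subspace of codimension at most $q$. Hence $2(s-q)\le s$, i.e. $s\le2q$. At most $q$ further entries equal $1/q$. ∎

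The second lemma is the main tool. It selects signs which do not depend on $x$ and repairs their imbalance by small corrections which do. These corrections leave prescribed integrals almost unchanged. The matrix $R$ in its proof is motivated by the covariance bounds for balancing walks in [1, 7].

**Lemma 2.** *Let $k\ge1$, $M\ge3$, $\ell=\ln M$, and $1/M\le p\le1$. Let $V(x)$ be a matrix depending measurably on $x\in\Omega$, with at most $M^2$ rows and with $M$ columns of length at most $1$. Let $g_1,\dots,g_M:\Omega\to\mathbb R^k$ be measurable with $|g_i|\le1$. Then there are $\epsilon\in\{-1,1\}^M$ and $b\in L^\infty(\Omega;\mathbb R^M)$ such that, for every $i$ and every row index $r$,*
$$\|b_i\|_{L^\infty}\le C\ell^3p,\qquad\Big|\int_\Omega b_i\,g_i\,dx\Big|\le C\ell^3p^3,\qquad\big\|[V(\epsilon+b)]_r\big\|\le C\ell^3\Big(\frac1p+p^2\sqrt M\Big), \tag{2}$$
*where $C$ depends only on $k$.*

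*Proof.* For bounded $M$ one can take $b=0$, so let $M$ be large. It suffices to prove the following partial version:

*For any set of $s>10$ indices, there are $w\in\{-1,0,1\}^M$ and $b$, both vanishing outside this set, such that $w$ has at least $s/10$ nonzero entries and (2) holds with $w$ and $\ell^2$ in place of $\epsilon$ and $\ell^3$.*

Indeed, we apply this repeatedly to the indices which have no sign yet, and add up the results. After $O(\ell)$ rounds, at most ten indices remain. Giving them the sign $+1$ changes each row by at most $10$.

*Step 1: a linear correction.* Keep only the $s$ selected columns and put
$$R(x)=p^2V^\top V\,(1+p^2V^\top V)^{-1}.$$
Then $0\le R\le1$ and $R_{ii}\le p^2$, so the rows of $R$ have length at most $p$. The operator norm of $V(1-R)=V(1+p^2V^\top V)^{-1}$ is at most $1/(2p)$.

Further, put $\Gamma_i=p^2+\int_\Omega g_ig_i^\top dx$ and $\gamma_i=\Gamma_i^{-1/2}g_i$. Then
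$$p^2\le\Gamma_i\le2,\qquad|\gamma_i|\le\frac1p,\qquad\int_\Omega\gamma_i\gamma_i^\top dx=1-p^2\Gamma_i^{-1},\qquad\|\gamma_i\|^2\le k .$$

Define $T:\mathbb R^s\to(\mathbb R^k)^s$ by $(Tw)_i=\int_\Omega\gamma_i\,(Rw)_i\,dx$. For fixed $x$, the integrated operator is the product of $\operatorname{diag}(\gamma_i)R^{1/2}$ and $R^{1/2}$. Their Hilbert–Schmidt norms are at most $p(\sum_i|\gamma_i|^2)^{1/2}$ and $p\sqrt s$, respectively. Hence the sum of the singular values of $T$ is at most $\sqrt k\,p^2s$.

Let $\Pi$ be the orthogonal projector onto the $j=\lfloor s/(100\ell)\rfloor$ leading right singular vectors of $T$. Then $T_0=T(1-\Pi)$ has norm at most $100\sqrt k\,\ell p^2$. For $w\in\mathbb R^s$, put
$$b_i^w(x)=-(R(x)w)_i+\gamma_i(x)\cdot(T_0w)_i .$$
Since $g_i=\Gamma_i^{1/2}\gamma_i$, we have
$$\int_\Omega b_i^w\,g_i\,dx=-p^2\,\Gamma_i^{-1/2}(T_0w)_i-\Gamma_i^{1/2}(T\Pi w)_i . \tag{3}$$

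*Step 2: random signs.* The components of $T_0w$, the values $b^w_i(x)$, and the values $[V(w+b^w)]_r(x)$ are linear forms in $w$. By Step 1 and $|V_{ri}|\le1$, their coefficient vectors have length at most
$$C\ell p^2,\qquad C\ell p,\qquad\frac1{2p}+C\ell p^2\Big(\sum_i|\gamma_i(x)|^2\Big)^{1/2},$$
respectively.

Let $q=10\ell$, and let $w$ be uniformly distributed on $\{-1,1\}^s$. For $v:\Omega\to\mathbb R^s$ and $\rho\in\{2,q\}$, the inequalities of Khintchine and Minkowski give
$$\big(\mathbb E\,\|v\cdot w\|_{L^\rho}^q\big)^{1/q}\le\sqrt q\,\|v\|_{L^\rho}.$$
So $\|v\cdot w\|_{L^\rho}\le e\sqrt q\,\|v\|_{L^\rho}$ except with probability at most $e^{-q}=M^{-10}$. Consequently, at least $2^{s-1}$ sign vectors satisfy, for all $i$ and $r$,
$$|(T_0w)_i|\le C\ell^2p^2,\quad\ \|b_i^w\|_{L^q}\le\beta_0:=C\ell^2p,\quad\ \big\|[V(w+b^w)]_r\big\|\le C\ell^2\Big(\frac1p+p^2\sqrt M\Big). \tag{4}$$

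*Step 3: pigeonhole.* Sort these sign vectors by the $j$ coordinates of $\Pi w$ in an orthonormal basis, using intervals of length $M^{-5/2}$. There are at most $(2M^3)^j\le e^{s/25}$ classes, so one class has more than $2^{0.8s}$ elements. A Hamming ball of radius $s/10$ has at most $2^{s/2}$ elements. Hence two vectors of this class differ in more than $s/10$ places.

From now on, let $w$ be half of their difference. It satisfies (4) and $|\Pi w|\le M^{-2}$. Thus $|T\Pi w|\le\sqrt k\,p^2/M\le\sqrt k\,p^3$, and (3) gives $|\int_\Omega b_i^wg_i\,dx|\le C\ell^2p^3$.

*Step 4: truncation.* Let $b_i=b_i^w$ where $|b_i^w|\le e\beta_0$, and $b_i=0$ elsewhere. By (4),
$$\|b_i-b^w_i\|^2\le(e\beta_0)^{2-q}\beta_0^q=e^2\beta_0^2M^{-10}.$$
The truncation therefore changes the integrals by at most $e\beta_0M^{-5}$, and the rows by at most $e\beta_0M^{-4}$ in $L^2(\Omega)$. Both changes are within the required bounds, because $1/M\le p\le1$. ∎

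## 3. Atomic measures parameterized by time

Let $I=[0,1]$. A Borel probability measure $\pi$ on $I\times\mathcal Y$ will be called a *plan*. A relaxed control $\nu$ is identified with the plan $\nu_t(d\sigma)\,dt$.

We fix an integrand $\hat f:I\times\Omega\times B\to\mathbb R^n$, measurable in $x$ and continuous in $z$, and a continuous function $\Psi:I\times\mathcal Y\to\mathbb R$. Both are bounded by a constant $L$. We put
$$F(t,\sigma)=\big(1,\hat f(t)\bullet\sigma\big)\in L^2(\Omega;\mathbb R^{1+n}).$$
We assume that, for some continuous nondecreasing $\omega:I\to[0,L]$ and all $s,t,\sigma$,
$$\|F(t,\sigma)-F(s,\sigma)\|+|\Psi(t,\sigma)-\Psi(s,\sigma)|\le|\omega(t)-\omega(s)| . \tag{5}$$
Being bounded and weakly continuous, $F$ is Bochner integrable with respect to any plan. We define
$$\operatorname{dis}(\pi,\pi')=\sup_{t\in I}\Big\|\int_{[0,t]\times\mathcal Y}F\,d(\pi-\pi')\Big\|,\qquad\operatorname{lag}(\pi)=\sup_{t\in I}\big|\pi([0,t]\times\mathcal Y)-t\big| .$$
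Due to the first component of $F$, we have $\operatorname{lag}(\pi)\le\operatorname{dis}(\pi,\nu)$ for every relaxed control $\nu$. Constants in this section depend only on $L$, $n$, and the number $k$ in (6) below.

**Lemma 3.**

1. *For every relaxed control $\nu$, there are plans $\pi_M=\frac1M\sum_{l=1}^M\delta_{(t_l,\sigma_l)}$ with $t_l\in(\frac{l-1}M,\frac lM]$ such that $\operatorname{dis}(\pi_M,\nu)\to0$ and $\int\Psi\,d(\pi_M-\nu)\to0$ as $M\to\infty$.*
2. *Let $\pi=\sum_{l=1}^Nw_l\delta_{(t_l,\sigma_l)}$ be a plan with $\operatorname{lag}(\pi)\le\varepsilon$. Then there is a partition of $I$ into intervals $I_1,\dots,I_N$ such that the relaxed control $\nu'_t=\delta_{\sigma_l}$, $t\in I_l$, satisfies $\operatorname{dis}(\pi,\nu')+|\int\Psi\,d(\pi-\nu')|\le C\varepsilon$.*

*Proof.* For the first assertion, draw the atoms independently from the normalized restrictions of $\nu$ to the $M$ time intervals. The errors made on these intervals are independent, centred, and of size $O(1/M)$. By Doob's inequality, both quantities have mean square $O(1/M)$.

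For the second assertion, order the atoms by time and let $I_l$ be consecutive intervals of lengths $w_l$. Then $I_l$ lies between $\pi([0,t_l)\times\mathcal Y)$ and $\pi([0,t_l]\times\mathcal Y)$, so that $|t-t_l|\le\varepsilon$ on $I_l$. Hence the mass moved across any given time is at most $2\varepsilon$. Moreover, with $\omega$ extended by constants,
$$\sum_l\int_{I_l}|\omega(t)-\omega(t_l)|\,dt\le\int_0^1\big(\omega(t+\varepsilon)-\omega(t-\varepsilon)\big)dt\le2L\varepsilon .$$
It remains to use (5). ∎

We now suppose that $\Psi$ depends nonlinearly on only $k\ge0$ integrals:
$$\Psi(t,\sigma)=\langle\sigma,\hat h_0(t)\rangle+G\big(t,\langle\sigma,\hat h(t)\rangle\big). \tag{6}$$
Here $\hat h_0(t)\in L^2(\Omega;C(B))$, the Carathéodory integrand $\hat h(t)$ takes values in $[-1,1]^k$, and $\|G\|_{C^2(I\times[-1,1]^k)}\le L$. We also require, for all $s,t,\sigma$,
$$|t-s|+\|(\hat h_0(t)-\hat h_0(s))\bullet\sigma\|+\|(\hat h(t)-\hat h(s))\bullet\sigma\|\le|\omega(t)-\omega(s)| . \tag{7}$$

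The number $k+2$ enters through the following matching, in which time counts as two dimensions.

**Lemma 4.** *Let $k\ge1$, let $M$ be a power of $2$, and let $\xi_1,\dots,\xi_{2M}\in[-1,1]^k$. The indices can be split into $M$ pairs $(l_i^+,l_i^-)$ so that $\sum_i|\xi_{l_i^+}-\xi_{l_i^-}|^2\le CM^{k/(k+2)}$, and so that each set $\{1,\dots,l\}$ separates at most $CM^{k/(k+2)}$ pairs.*

*Proof.* Let $j_*$ be the largest integer with $2^{(k+2)j_*}\le2M$. For $0\le j\le j_*$, divide the indices into $4^j$ equal consecutive groups, and divide $[-1,1]^k$ into $2^{kj}$ dyadic cubes. A *cell* of level $j$ consists of the indices of one group whose points lie in one cube.

For $j=j_*,\dots,0$ in turn, pair as many of the remaining indices as possible within each cell of level $j$. At level $0$, nothing is left over. A cell of level $j<j_*$ inherits at most $2^{k+2}$ unpaired indices, and a group of level $j_*$ has at most $2^{k+2}2^{kj_*}$ indices. So, for every $j$, a group of level $j$ contains at most $C2^{kj}$ pairs formed at that level.

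Each such pair contributes at most $C4^{-j}$ to the sum of squares, and a set $\{1,\dots,l\}$ cuts at most one group of each level. Both quantities are thus bounded by $C\sum_{j\le j_*}2^{kj}\le CM^{k/(k+2)}$. ∎

**Proposition 1.** *Let (5)–(7) hold. For every relaxed control $\nu$ and every $N\ge3$, there is a plan $\pi$ with at most $N$ atoms such that*
$$\operatorname{dis}(\pi,\nu)\le CN^{-\alpha_k}\ln^5N\qquad\text{and}\qquad\int\Psi\,d(\pi-\nu)\le CN^{-\alpha_k}\ln^5N .$$

*Proof.* If $k=0$, both $F$ and $\Psi$ are affine in $\sigma$. We place the mass $1/N$ at $(l/N,\sigma_l)$, where $\sigma_l\in\mathcal Y$ is the barycentre of $N\int_{(l-1)/N}^{l/N}\nu_t\,dt$. By (5), both errors are $O(1/N)$.

Let $k\ge1$. We may assume $N$ large. We will prove the following halving statement, in which $M$ is a large power of $2$ and $\ell=\ln M$. For any plan $\pi=\frac1{2M}\sum_{l=1}^{2M}\delta_{(t_l,\sigma_l)}$, there is an average $\tilde\pi$ of $M$ Dirac measures with
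$$\operatorname{dis}(\tilde\pi,\pi)\le C\ell^5M^{-\alpha_k},\qquad\int\Psi\,d(\tilde\pi-\pi)\le C\ell^3M^{-\alpha_k}. \tag{8}$$
The proposition then follows by starting from a sufficiently accurate plan from Lemma 3, halving until at most $N$ atoms remain, and summing (8) over the powers of $2$ exceeding $N/2$.

*Step 1: pairing.* Put $p=M^{-k/(2k+4)}$. Then
$$\frac1{pM}=M^{-\alpha_k},\qquad p^6M\le1 .$$
Order the atoms by time and apply Lemma 4 to $\xi_l=\langle\sigma_l,\hat h(t_l)\rangle$. The objects belonging to the two atoms of a pair will be written $t^\pm,\sigma^\pm,\xi^\pm,F^\pm,\Psi^\pm$, mostly without the index $i$ of the pair. Put $\Delta\xi=\xi^+-\xi^-$ and $\Delta\omega=|\omega(t^+)-\omega(t^-)|$. Each increment $\omega(t_{l+1})-\omega(t_l)$ contributes to at most $Cp^{-2}$ of the numbers $\Delta\omega_i$. Hence
$$\sum_{i=1}^M\big(|\Delta\xi_i|^2+\Delta\omega_i+p^4\big)\le Cp^{-2}. \tag{9}$$

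*Step 2: the new atoms.* For each dyadic interval $D\subset\{1,\dots,2M\}$ and each of the $n+1$ components of $F$, form the row whose $i$-th entry is that component of
$$1_D(l_i^+)F_i^+-1_D(l_i^-)F_i^- .$$
Every index lies in $O(\ell)$ dyadic intervals. So, after division by $C\sqrt\ell$, these rows form a matrix $V(x)$ admissible in Lemma 2. For each pair, put
$$g=\hat h(t^+)\bullet\sigma^+-\hat h(t^-)\bullet\sigma^-,$$
so that $\int_\Omega g\,dx=\Delta\xi$. Define $g^0$ in the same way from $\hat h_0$.

Lemma 2, applied to $V$ and to the functions $g_i/(2\sqrt k)$, yields $\epsilon$ and $b$. Note that $(-\epsilon,-b)$ satisfies (2) as well. Let $\beta=C\ell^3p$ be the first bound in (2). For large $M$ we have $\beta\le1$. For each pair, put
$$c=(1-\beta)(\epsilon+b),\qquad\tilde\sigma_x=\frac{1+c(x)}2\,\sigma^+_x+\frac{1-c(x)}2\,\sigma^-_x .$$
Then $|c|\le1$, so that $\tilde\sigma\in\mathcal Y$, and $|c-\epsilon|\le2\beta$. We replace the pair by the single atom $(t^\epsilon,\tilde\sigma)$ of mass $1/M$. This defines $\tilde\pi$.

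*Step 3: the discrepancy.* Fix $t\in I$. Let $\chi^\pm=1$ if $t^\pm\le t$, and $\chi^\pm=0$ otherwise. The contribution of one pair to $2M\int_{[0,t]\times\mathcal Y}F\,d(\tilde\pi-\pi)$ is
$$2\chi^\epsilon F(t^\epsilon,\tilde\sigma)-\chi^+F^+-\chi^-F^-=c\,(\chi^+F^+-\chi^-F^-)+(1-\epsilon c)\big(\chi^\epsilon F(t^\epsilon,\sigma^{-\epsilon})-\chi^{-\epsilon}F^{-\epsilon}\big).$$

The set $\{l:t_l\le t\}$ is a disjoint union of $O(\ell)$ dyadic intervals. By (2) and $p^2\sqrt M\le1/p$, the first terms on the right therefore add up to at most $C\ell^{9/2}/p$ in norm.

The second term has norm at most $C\beta(\Delta\omega+|\chi^+-\chi^-|)$. By (9) and Lemma 4, these norms add up to at most $C\beta p^{-2}\le C\ell^3/p$. This proves the first estimate in (8).

*Step 4: the cost.* Put $\vartheta=\frac12(c-\epsilon)=\frac12\big((1-\beta)b-\beta\epsilon\big)$. Then $|\vartheta|\le\beta$ and $\tilde\sigma=\sigma^\epsilon+\vartheta(\sigma^+-\sigma^-)$. By (7), the new integrals $\tilde\xi=\langle\tilde\sigma,\hat h(t^\epsilon)\rangle$ satisfy
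$$\tilde\xi-\xi^\epsilon=\int_\Omega\vartheta g\,dx+O(\beta\,\Delta\omega),$$
and the analogous formula holds for $\hat h_0$ and $g^0$. The middle estimate in (2) gives
$$|\tilde\xi-\xi^\epsilon|\le C\beta\,(p^2+|\Delta\xi|+\Delta\omega).$$

On the segment from $(t^\epsilon,\xi^\epsilon)$ to $(t^\epsilon,\tilde\xi)$, the gradient $\nabla_\xi G$ differs from $\theta:=\nabla_\xi G(t^+,\xi^+)$ by at most $C(p^2+|\Delta\xi|+\Delta\omega)$. Consequently,
$$\Psi(t^\epsilon,\tilde\sigma)-\frac{\Psi^++\Psi^-}2=\frac\epsilon2(\Psi^+-\Psi^-)+\int_\Omega\vartheta\,(g^0+\theta\cdot g)\,dx+O\big(\beta(|\Delta\xi|^2+\Delta\omega+p^4)\big).$$

The first two terms on the right are odd in $(\epsilon,b)$. Passing to $(-\epsilon,-b)$ for all pairs at once if necessary, we make their sum over the pairs nonpositive. By (9), the remainders add up to at most $C\ell^3/p$. Division by $M$ gives the second estimate in (8). ∎

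## 4. Application: error estimates for parabolic systems

Let $H=L^2(\Omega;\mathbb R^n)$. We consider the problem
$$\begin{aligned}&\text{Minimize}&&J(u)=\int_0^1\varphi(t,y(t),u(t))\,dt+\phi(y(1))\\&\text{subject to}&&\partial_ty-\operatorname{div}(A\nabla y)=f(t,x,y,u)\quad\text{in }I\times\Omega,\\&&&y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0,\qquad u(t)\in S .\end{aligned}$$
All integrands are measurable in $x$ and continuous in the other variables. For some constant $L$, we assume:
$$\left.\begin{aligned}&A\text{ is constant, symmetric and positive definite, and }\|y_0\|_{H_0^1}\le L;\\&|f|\le L,\text{ and }f\text{ is }L\text{-Lipschitz in }(t,y);\\&\varphi:I\times H\times\mathcal Y\to\mathbb R\text{ is continuous, }L\text{-Lipschitz in }(t,y),\text{ and }|\varphi(0,0,\cdot)|\le L;\\&\phi:H\to\mathbb R\text{ is }L\text{-Lipschitz.}\end{aligned}\right\} \tag{10}$$
Continuity of $\varphi$ on $\mathcal Y$ is what makes the relaxation of [12] applicable.

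We say that the cost has *$k$ nonlinear integrals* if, moreover,
$$\varphi(t,y,\sigma)=\langle\sigma,h_0(t,\cdot,y)\rangle+G\big(t,\langle\sigma,h(t,\cdot,y)\rangle\big), \tag{11}$$
where:

- $h_0$ and $h$ are $L$-Lipschitz in $(t,y)$;
- $|h_0(0,\cdot,0,\cdot)|\le L$, and $h$ takes values in $[-1,1]^k$;
- $\|G\|_{C^2(I\times[-1,1]^k)}\le L$.

This covers the sums of products from [12, Sect. 5] whenever their factors and integrands have this regularity.

For a relaxed control $\nu$, the right-hand side becomes $\int_{\mathcal Y}f(t,\cdot,y)\bullet\sigma\,\nu_t(d\sigma)$ and the running cost becomes $\int_{\mathcal Y}\varphi(t,y(t),\sigma)\,\nu_t(d\sigma)$. We denote the unique state by $y_\nu$ and the cost by $J(\nu)$. The error of an approximation $u$ of $\nu$ will be measured by
$$\mathcal E(u,\nu)=\|y_u-y_\nu\|_*+\big(J(u)-J(\nu)\big)^+,\qquad\text{where}\quad\|y\|_*^2=\int_0^1\|y(t)\|^2dt+\|y(1)\|^2 .$$
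Constants now depend only on $L,\Omega,A,n$, and on $k$ when (11) is used. In particular, they depend neither on $B$ nor on any modulus of continuity in the control variable.

The Dirichlet operator $\mathcal A=-\operatorname{div}(A\nabla\,\cdot)$ is positive and self-adjoint on $H$, with compact resolvent. Thus $e^{-t\mathcal A}$ is a compact contraction for $t>0$, and $\mathcal Ae^{-t\mathcal A}$ has norm at most $1/t$. By the min-max principle and comparison with a cube, at most $CK^d$ eigenvalues lie in $(0,K^2]$.

Fix $\nu$. The standard energy estimate gives $\|\partial_ty_\nu\|_{L^2(I;H)}\le C$. We apply Section 3 to the data frozen along $y_\nu$, namely
$$\hat f(t,x,z)=f(t,x,y_\nu(t,x),z),\qquad\Psi(t,\sigma)=\varphi(t,y_\nu(t),\sigma),$$
and similarly $\hat h_0$ and $\hat h$. With $\omega(t)=C\int_0^t(1+\|\partial_sy_\nu\|)\,ds$ and a larger $L$, condition (5) holds. Under (11), so do (6) and (7). For a plan $\pi$, put
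$$z_\pi(t)=\int_{[0,t]\times\mathcal Y}e^{-(t-s)\mathcal A}\big(\hat f(s)\bullet\sigma\big)\,\pi(ds,d\sigma).$$

**Lemma 5.** *Let (10) hold, let $\varepsilon>0$, and put $\varepsilon'=\varepsilon\ln(e+1/\varepsilon)$.*

1. *If $\nu'$ is a relaxed control and $\operatorname{dis}(\pi,\nu')\le\varepsilon$, then $\sup_t\|z_\pi(t)-z_{\nu'}(t)\|\le C\varepsilon'$.*
2. *If $\pi$ has at most $N$ atoms and $\operatorname{lag}(\pi)\le\varepsilon$, then some $N$-step control $u$ satisfies*
$$\mathcal E(u,\nu)\le C\Big(\|z_\pi-z_\nu\|_*+\Big(\int\Psi\,d(\pi-\nu)\Big)^++\varepsilon'\Big).$$

*Proof.* In the first assertion, both plans give mass at most $3\varepsilon$ to the times in $(t-\varepsilon,t]$. For $t\ge\varepsilon$, put $U(s)=\int_{[0,s]\times\mathcal Y}\hat f\bullet\sigma\,d(\pi-\nu')$. By integration by parts, the remaining times contribute
$$e^{-\varepsilon\mathcal A}U(t-\varepsilon)-\int_0^{t-\varepsilon}\mathcal Ae^{-(t-s)\mathcal A}U(s)\,ds .$$
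This has norm at most $\varepsilon+\varepsilon\ln(1/\varepsilon)$.

For the second assertion, take $\nu'$ from Lemma 3. By the first assertion, $\|z_\pi-z_{\nu'}\|_*\le C\varepsilon'$. Approximate each $\sigma_l$ by profiles $u_l\in S$, and let $u=u_l$ on $I_l$. Then $\hat f(s)\bullet u_l$ converges weakly to $\hat f(s)\bullet\sigma_l$ for each $s$. Compactness of the semigroup and dominated convergence give $\|z_u-z_{\nu'}\|_*\to0$. Also $\int\Psi\,d(u-\nu')\to0$. We fix $u$ for which both quantities are at most $\varepsilon$ in absolute value.

By the variation-of-constants formula,
$$\|y_u(t)-y_\nu(t)\|\le\|z_u(t)-z_\nu(t)\|+L\int_0^t\|y_u-y_\nu\|\,ds .$$
Gronwall's inequality yields $\|y_u-y_\nu\|_*\le C\|z_u-z_\nu\|_*$. Finally, (10) gives
$$J(u)-J(\nu)\le\int\Psi\,d(u-\nu)+C\|y_u-y_\nu\|_* .\qquad∎$$

**Proposition 2 (Estimate by the number of integrals).** *Let (10) and (11) hold. For every relaxed control $\nu$ and every $N\ge3$, there is an $N$-step control $u$ with*
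$$\mathcal E(u,\nu)\le CN^{-\alpha_k}\ln^6N .$$

*Proof.* Apply both parts of Lemma 5 to the plan from Proposition 1, with $\varepsilon=CN^{-\alpha_k}\ln^5N$. ∎

**Proposition 3 (Estimate by the space dimension).** *Let (10) hold. For every relaxed control $\nu$ and every $N\ge1$, there is an $N$-step control $u$ with*
$$\mathcal E(u,\nu)\le CN^{-\alpha_d}.$$

*Proof.* Since $\mathcal E$ is bounded, it suffices to reach this accuracy with $CN$ steps. Let $K=\lceil N^{1/(d+2)}\rceil$, and let $P$ be the spectral projector of $\mathcal A$ for $(0,K^2]$.

Take $\pi_M$ from Lemma 3, with $M$ a large multiple of $N$. By Lemma 5, we may assume that $\|z_{\pi_M}-z_\nu\|_*$ and $|\int\Psi\,d(\pi_M-\nu)|$ are at most $1/N$. Abbreviate $f_l=\hat f(t_l)\bullet\sigma_l$ and $\bar t_l=\lceil K^2t_l\rceil/K^2$.

We change the weights of $\pi_M$ to $w_l$ while preserving:

- the total mass, and the mass of each time interval $(\frac{i-1}N,\frac iN]$;
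- the integral of $\Psi$;
- for each $j=1,\dots,K^2$, the vector $\sum_{l:\,\bar t_l=j/K^2}w_l\,Pe^{-(\bar t_l-t_l)\mathcal A}f_l$.

The number $q$ of these scalar functionals satisfies $N\le q\le N+2+CK^{d+2}\le CN$. The resulting plan $\pi$ has $\operatorname{lag}(\pi)\le1/N$.

By the last group of constraints, a time block $((j-1)/K^2,j/K^2]$ makes no contribution to $P(z_\pi-z_{\pi_M})$ once it is completed. Hence $z_\pi-z_{\pi_M}=\sum_l(w_l-\frac1M)\Xi_l$, where
$$\Xi_l(t)=\big(1_{\{t\ge t_l\}}(1-P)+1_{\{t_l\le t<\bar t_l\}}P\big)\,e^{-(t-t_l)\mathcal A}f_l .$$
We have
$$\|\Xi_l\|_*^2\le L^2\Big(\frac3{2K^2}+e^{-2K^2(1-t_l)}\Big).$$
Since $t_l\le l/M$, the average of these numbers is at most $CK^{-2}$ for $M\ge K^2$.

Lemma 1 thus provides $\pi$ with at most $3q$ atoms and
$$\|z_\pi-z_{\pi_M}\|_*\le\frac C{K\sqrt N}\le CN^{-\alpha_d}.$$
Since $\alpha_d<1$, Lemma 5 with $\varepsilon=1/N$ finishes the proof. ∎

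## 5. Some problems which cannot be approximated faster

Let $1\le k\le d$, let $Z\subset[0,1]^k$ be compact, and let $B=[0,1]\times Z$. Writing $u=(u^0,u')$, we consider the scalar problem
$$\left.\begin{aligned}&\text{Minimize}&&\int_0^1\bigg(\int_\Omega\big(|y|+|u^0-t|+|u'|^2\big)dx-\Big|\int_\Omega u'\,dx\Big|^2\bigg)dt\\&\text{subject to}&&\partial_ty-\Delta y=f(x,u'),\qquad y|_{I\times\partial\Omega}=0,\qquad y(0)=0,\end{aligned}\right\} \tag{12}$$
with a Carathéodory function $f$ such that $|f|\le1$. It satisfies (10) and (11) with $G(t,\xi)=-|\xi|^2$ and with $L$ depending only on $k$.

Its running cost is $\|y\|_{L^1(\Omega)}+\psi(t,u)$, where
$$\psi(t,u)=\int_\Omega\big(|u^0-t|+|u'-\bar u'|^2\big)dx\ge0,\qquad\bar u'=\int_\Omega u'\,dx .$$
The variance penalizes oscillations in space. The component $u^0$ penalizes using one profile at distant times.

We need a standard fact of Kashin's type [8].

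**Lemma 6.** *If $M'\ge400M$, there is a matrix $X\in\{-1,1\}^{M'\times M}$ such that $\sum_{\iota}|(Xa)_\iota|\ge\frac14M'|a|$ for all $a\in\mathbb R^M$.*

*Proof.* Choose independent uniform signs. For $|a|=1$, Khintchine's inequality gives $\mathbb E|(Xa)_\iota|\ge1/\sqrt3$. Symmetrization and the contraction principle [9, Lemma 6.3 and Theorem 4.12], each losing a factor $2$, give
$$\mathbb E\sup_{|a|\le1}\Big|\frac1{M'}\sum_\iota\big(|(Xa)_\iota|-\mathbb E|(Xa)_\iota|\big)\Big|\le\frac4{M'}\,\mathbb E\Big|\sum_\iota X_\iota\Big|\le4\sqrt{\frac M{M'}}\le\frac15,$$
where $X_\iota$ are the rows of $X$. As $1/\sqrt3-1/5>1/4$, some realization has the required property. ∎

**Lemma 7.** *Let $Z$ be the union of $M\ge4$ nonempty compact sets $Z_1,\dots,Z_M$ with mutual distances at least $r$. Let $Q\subset\Omega$ be an open cube of side $\varrho$, and let*
$$\delta\le\min\big(r^2,\ \varrho^2M^{-2/d}\big),\qquad1/\delta\in\mathbb N .$$
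*Then there are $f_1,\dots,f_M\in C_c^\infty(Q)$ with $|f_\kappa|\le1$ and $\sum_\kappa f_\kappa=0$ which have the following property. If $f(x,z)=f_\kappa(x)$ for all $x\in Q$, $z\in Z_\kappa$ and $\kappa=1,\dots,M$, then every mix $\nu$ of $N\le M/(12\delta)$ profiles satisfies, in (12),*
$$J(\nu)\ge c\,\varrho^d\,\delta\,M^{-1/2},$$
*where $c>0$ depends only on $d$.*

*Proof.* *Step 1: the functions $f_\kappa$.* Divide $Q$ into $M'$ equal cubes, with $400M\le M'\le CM$. Let $\zeta_1,\dots,\zeta_{M'}$ be copies, rescaled to these cubes, of one nonzero function from $C_c^\infty((0,1)^d;[0,1])$. With $X$ from Lemma 6, put
$$f_\kappa=\frac12\sum_\iota\Big(X_{\iota\kappa}-\frac1M\sum_{\kappa'}X_{\iota\kappa'}\Big)\zeta_\iota .$$

Let $a\in\mathbb R^M$ be a probability vector with at most $3M/4$ nonzero entries. Then $a'=a-(\frac1M,\dots,\frac1M)$ has length at least $1/(2\sqrt M)$. Since $\sum_\kappa a_\kappa f_\kappa=\frac12\sum_\iota(Xa')_\iota\zeta_\iota$, the function $v=\sum_\iota\operatorname{sign}(Xa')_\iota\,\zeta_\iota$ satisfies
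$$|v|\le1,\qquad|\Delta v|\le\frac C\delta,\qquad\int_Qv\sum_\kappa a_\kappa f_\kappa\,dx\ge c\,\varrho^dM^{-1/2}. \tag{13}$$

*Step 2: time windows with few profiles.* Consider a mix (1), and divide $I$ into $1/\delta$ windows of length $\delta$. Call $u_l$ *near* to a window if the distance of $\int_\Omega u_l^0\,dx$ from that window is less than $\delta$. Each profile is near to at most three windows. Since $6N/M\le1/(2\delta)$, at least $1/(2\delta)$ windows have at most $M/2$ near profiles. Fix such a window $W$.

If $u_l$ is near to $W$, let $Z_{\kappa(l)}$ be a piece closest to $\bar u_l'$. Otherwise, put $\kappa(l)=1$. We claim that
$$\|f(\cdot,u_l')-f_{\kappa(l)}\|_{L^1(Q)}\le\frac8\delta\,\psi(t,u_l)\qquad\text{for all }l\text{ and all }t\in W. \tag{14}$$
For a near profile, all other pieces have distance at least $r/2$ from $\bar u_l'$. So the set where $u_l'\notin Z_{\kappa(l)}$ has measure at most $4\psi(t,u_l)/r^2$, which gives (14). For any other profile, $\psi(t,u_l)\ge\delta$, while the left-hand side of (14) is at most $2$.

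*Step 3: testing the equation.* Let $\eta(t)=\sin^2(\pi t/\delta)$, which vanishes at the ends of $W$. The numbers
$$a_\kappa=\frac2\delta\int_W\eta\sum_{l:\,\kappa(l)=\kappa}\lambda_l\,dt$$
form a probability vector with at most $M/2+1\le3M/4$ nonzero entries. Take the corresponding $v$ from (13), and test the state equation by $\eta v$:
$$\int_W\eta\int_Qv\sum_l\lambda_lf(x,u_l')\,dx\,dt=-\int_W\int_Qy_\nu\,(\eta'v+\eta\Delta v)\,dx\,dt\le\frac C\delta\int_W\|y_\nu\|_{L^1(\Omega)}\,dt .$$
By (13) and (14), the left-hand side is at least
$$\frac{c\,\delta}2\,\varrho^dM^{-1/2}-\frac8\delta\int_W\sum_l\lambda_l\,\psi(t,u_l)\,dt .$$
Hence the cost incurred on $W$ is at least $c\,\varrho^d\delta^2M^{-1/2}$, with a smaller $c$. It remains to sum over the at least $1/(2\delta)$ such windows. ∎

**Proposition 4 (Lower bounds).** *Let $1\le k\le d$. There is $c=c(\Omega,k)>0$ such that:*

1. *For every $N\ge1$, there is a problem (12), with $Z$ finite and $f$ smooth in $x$, whose relaxed minimum is $0$, while every mix of $N$ profiles costs at least $cN^{-\alpha_k}$.*
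2. *There is a single problem (12) whose relaxed minimum is $0$, while, for all $N\ge3$, every mix of $N$ profiles costs at least $cN^{-\alpha_k}(\ln N)^{-2d-4}$.*

*Proof.* In both cases, we will have a probability measure $\mu$ on $Z$ with $\int_Zf(x,z)\,\mu(dz)=0$ for all $x$. Let $\nu_t$ be the image of $\mu$ under the map which sends $z$ to the spatially constant profile $(t,z)$. Then $y_\nu=0$ and $J(\nu)=0$. This is the minimum, because the relaxed cost is nonnegative.

Fix an open cube $Q\subset\Omega$ of side $\varrho$ with $1/\varrho\in\mathbb N$.

For the first assertion, let $K\ge4$ be the least integer with $K^{k+2}\ge12N$. Let $\mu$ be uniform on $Z=\{\frac1K,\frac2K,\dots,1\}^k$. Apply Lemma 7 to the $M=K^k$ points of $Z$, with $r=1/K$ and $\delta=\varrho^2K^{-2}$. This choice is admissible because $k\le d$, and we have $N\le M/(12\delta)$. Putting $f=0$ outside $Q$, we obtain
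$$J\ge cK^{-2-k/2}\ge cN^{-\alpha_k}.$$

For the second assertion, construct a Cantor set in $[0,1]$ by removing, in step $j\ge1$, an open interval of length $r_j=2^{-j}j^{-2}$ from the middle of each of the $2^{j-1}$ current intervals. This is possible because the total removed length is $\pi^2/12<1$. Let $Z$ be the $k$-th Cartesian power of this set. Its $j$-th generation consists of $M_j=2^{kj}$ pieces with mutual distances at least $r_j$. Let $\mu$ be the measure giving each of them the mass $1/M_j$.

Choose disjoint open cubes $Q_j\subset Q$ of sides $\varrho j^{-2}$, $j\ge2$. On $Q_j\times Z$, define $f$ by Lemma 7 for the $j$-th generation, with $\delta_j=\varrho^2j^{-4}4^{-j}$. Put $f=0$ elsewhere. Then $f$ is a Carathéodory function with $|f|\le1$ and with zero $\mu$-mean.

Given $N\ge3$, take the least $j\ge2$ with $2^{(k+2)j}\ge12N$. Then $N\le M_j/(12\delta_j)$, and Lemma 7 gives
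$$J\ge c\,j^{-2d-4}\,2^{-(2+k/2)j}\ge cN^{-\alpha_k}(\ln N)^{-2d-4}.\qquad∎$$

**Corollary 1 (The exact exponent).** *Fix $\Omega$, $n=1$, $\mathcal A=-\Delta$, $k\ge0$, and $L$ sufficiently large in terms of $k$ and $d$. Let $e_N$ be the supremum, over all compact control sets and all data satisfying (10) and (11), of*
$$\inf\{J(\nu):\ \nu\text{ is a mix of }N\text{ profiles}\}-\inf\{J(\nu):\ \nu\text{ is a relaxed control}\}.$$
*Then, for $N\ge3$,*
$$cN^{-\alpha}\le e_N\le CN^{-\alpha}\ln^6N,\qquad\alpha=\frac12+\frac1{2+\min(k,d)} .$$
*The logarithm can be omitted if $k\ge d$. If (11) is not imposed, then $cN^{-\alpha_d}\le e_N\le CN^{-\alpha_d}$. All these statements remain true with $N$-step controls in place of mixes.*

*Proof.* Every $N$-step control is a mix of $N$ profiles, so Propositions 2 and 3 give the upper bounds for both classes.

For $k\ge1$, the lower bound is Proposition 4 applied with $\min(k,d)$ integrals. If (11) is not imposed, we apply it with $d$ integrals.

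For $k=0$, take $B=[0,1]$, $f=0$, and the cost $\int_0^1\int_\Omega|u-t|\,dx\,dt$. Its minimum is $0$, while any mix (1) costs at least $\int_0^1\min_l|t-\int_\Omega u_l\,dx|\,dt\ge1/(4N)$. ∎

**Remark 1 (*Smoother data*).** The lower bound for the optimal value uses the nonsmooth term $|y|$. If it is replaced by $y^2$, the examples keep the optimal state $0$. Every mix then still has either $\|y\|_{L^2(I\times\Omega)}$ or its $\psi$-cost at least half of the bound from Proposition 4. So the lower bound persists for the combined error $\mathcal E$, whereas for the value alone we obtain only its square. The examples also use the fact that (10) imposes no uniform smoothness of $f$ in $x$ and in the control. We do not claim sharpness for classes with such smoothness.

**Remark 2 (*What is counted*).** The number $N$ counts time-independent profiles, and no spatial mesh is imposed on them. The lower bounds therefore apply to every spatial discretization of (1). The upper bounds are existence statements and say nothing about the spatial resolution or the computing time required. Whether some logarithmic factor is necessary for $1\le k<d$ remains open.

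## References

1. R. Alweiss, Y. P. Liu, M. Sawhney: Discrepancy minimization via a self-balancing walk. *Proc. 53rd ACM STOC* (2021).
2. E. R. Avakov, G. G. Magaril-Il'yaev: Mix of controls and the Pontryagin maximum principle. *Fundam. Prikl. Mat.* 19 (2014).
3. J. Beck: Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1 (1981), 319–325.
4. T. Donchev: Euler approximation of nonconvex discontinuous differential inclusions. *An. Şt. Univ. Ovidius Constanţa* 10 (2002), 73–86.
5. O. Friedland: Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.
6. F. M. Hante, S. Sager: Relaxation methods for mixed-integer optimal control of partial differential equations. *Comput. Optim. Appl.* 55 (2013), 197–225.
7. C. Harshaw, F. Sävje, D. A. Spielman, P. Zhang: Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119 (2024).
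8. B. S. Kashin: Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977), 334–351.
9. M. Ledoux, M. Talagrand: *Probability in Banach Spaces*. Springer, 1991.
10. J. Matoušek: *Geometric Discrepancy*. Springer, 1999.
11. S. Neumayer, M. Schäfer, T. Ullrich: Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
12. T. Roubíček: Fine metrizable convex relaxations of parabolic optimal control problems. *SIAM J. Control Optim.* 59 (2021).
13. T. Roubíček: *Relaxation in Optimization Theory and Variational Calculus*, 2nd ed. De Gruyter, 2020.
14. S. Sager, H. G. Bock, M. Diehl: The integer approximation error in mixed-integer optimal control. *Math. Program.* 133 (2012), 1–23.
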